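# One-Sided Contravariance: Zippering without Regularity Assumptions for Softplus and GELU Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yamins and Nayebi (2026) showed that affine alignment of two minimal networks at their last layer "zippers" upstream into unit-by-unit alignment, provided several regularity and general-position conditions hold. Here we remove those conditions for softplus networks and require minimality of only one network. We show that: (i) if a minimal network has an irrational incoming weight at each unit above its first layer, all its units reappear, up to sign, in every network of no greater depth that reproduces its output, however wide; (ii) almost surely the same holds for networks of any depth with no more units, while one extra unit in one extra layer can defeat it; and (iii) for GELU there is no exceptional set, and the result extends to arbitrary architectures, including transformers.

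## 1 Introduction

Networks trained separately on one task often develop similar internal representations, sometimes down to single units. The contravariance principle of Cao and Yamins (2024) attributes this to the scarcity of solutions to hard tasks. Yamins and Nayebi (2026) gave the principle a mathematical form. Their central result, the zippering theorem, says that two minimal networks whose last layers are affinely related generically share their axes at all earlier layers.

The formal version of that theorem is conditional. Both networks must be minimal. In addition, either every matched pair of units must satisfy a regularity condition, or the parameter family must be Jacobian-regular and in general position on its collision strata. The genericity of these conditions is derived from witness points whose existence is assumed. The theorem covers softplus and ReLU, and GELU is left open.

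This leaves three questions. Does zippering hold for almost every network of a given architecture? Does it survive when the second network is redundant, wider or deeper? And does it hold for GELU? We answer them with three sets of results:

1. **The Softplus Zippering Theorems** (§§2–3). Explicit conditions on the weights of one network force its units to appear in any other that is no deeper, or that has no more units. This range is sharp.
2. **The GELU Zippering Theorem** (§4). The function computed by a GELU circuit determines its used units and their backpropagated gradients, for all parameter values.
3. **The Soft Zippering Theorem** (§5). Terminal error bounds upstream error, with no Jacobian hypothesis.

These are identifiability results. The closest precedents are Fefferman (1994) and Vlačić and Bölcskei (2021), who settled the problem for deep tanh networks; see Grohs and Trödler (2026) for rank and stability in that setting. Softplus is different because it has nontrivial multilayer null networks, several of which Yamins and Nayebi exhibit. Zhang (2024) proves linear independence of deep neurons for activations with special growth rates. Recent work treats polynomial activations (Kohn et al., 2026; Chang and Hendi, 2026; Dahlgren et al., 2026), open sets of ReLU parameters (Grillo and Montúfar, 2026), and LLaMA-style decoders under rank and distinctness conditions (Konda, 2026). We know of no earlier unconditional theorem for deep softplus networks, and none comparing GELU circuits of unrelated architectures.

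The backward induction is that of Yamins and Nayebi. We replace their analytic continuation with the differential forms of Ax (1971). Marcotte and Bruna (2026) have applied Ax's theorem to a different problem, interpolation by attention.

## 2 Zippering at Arbitrary Width

> **Intuition.** Exponentiating a softplus preactivation turns its weights into exponents. Rational exponents permit algebraic coincidences between layers. One irrational exponent prevents them, so the unit can only be reproduced at its own depth by a copy of itself.

A *network* of depth $L$ has input $h_0=x\in\mathbb R^{d_0}$ and layers

$$z_\ell=W_\ell h_{\ell-1}+\sum_{k<\ell-1}S_{\ell k}h_k+b_\ell\in\mathbb R^{d_\ell},\qquad h_\ell=\varphi(z_\ell).$$

Its output is $f=z_{L+1}$, and its *units* are the coordinates of layers $1,\dots,L$. It is *plain* if all skip weights $S_{\ell k}$ vanish. The activation is softplus, $\sigma(t)=\log(1+e^t)$, or GELU, $\gamma(t)=t\Phi(t)$, where $\Phi$ is the standard normal distribution function. Both satisfy $\varphi(t)-\varphi(-t)=t$.

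**Definition 1 (Decodability and matching).** $A$ is *decodable* from $B$ if $f^A=G\circ f^B$ on a nonempty open set, for some affine map $G$. Two units *match* if their preactivations are equal up to sign as functions of $x$.

Terminal weak equivalence in the sense of Yamins and Nayebi means $f^B=E\circ f^A$ with $E$ affine and injective. It implies decodability: take $G$ to be a left inverse of $E$.

**Definition 2 (Minimality).** A network is *minimal* if, for $1\le\ell\le L$:

- no row of $W_\ell$ and no column of $W_{\ell+1}$ is zero;
- no two units of layer $\ell$ have equal or opposite vectors of incoming parameters (weights, skip weights and bias).

A plain network is *sign-noncancelling* if $\sum_{j\in J}W_{\ell+1}[:,j]\,W_\ell[j,:]\ne0$ for every nonempty set $J$ of units in any layer $\ell$.

Both conditions follow from the softplus minimality of Yamins and Nayebi, imposed at every layer.

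**Theorem 1 (Exact zippering).** *Let $A$ be a minimal softplus network of depth $L$ in which every row of $W_2,\dots,W_L$ has an irrational entry. Let $B$ be any softplus network of depth at most $L$ from which $A$ is decodable.*

*(a) $B$ has depth $L$, and the units of $A$ are matched by distinct units in the same layers of $B$.*

*(b) If both networks are plain with the same hidden widths, and $A$ is sign-noncancelling, then their hidden weights and biases agree after permuting units.*

*(c) For each pair of architectures there is a finite set $\mathcal Z$ of rational vectors such that (a) and (b) hold for every minimal $A$ with no row of $W_2,\dots,W_L$ in $\mathcal Z$.*

The proof is in §§A.2–A.3. The hypotheses on $A$ hold for almost all parameters, so (b) is the generic softplus zippering theorem with its side conditions removed. By (c), zippering holds on an open dense set. Failures among minimal networks have codimension at least $\min(d_1,\dots,d_{L-1})$.

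Irrationality cannot be weakened to non-integrality. Exponentiating verifies the identity

$$2\sigma\!\left(\tfrac12\sigma(x)\right)=\log2+\sigma(x-\log2)+\sigma\!\left(\tfrac12\sigma(x)-\sigma(x-\log 2)\right).$$

Both sides have depth two, and the outer unit on the left has no match on the right.

**Key implication for NeuroAI:** ***only one of the two compared systems needs to be minimal.***

## 3 Zippering at Arbitrary Depth

> **Intuition.** A deeper network can imitate one unit with several others. The imitated activity remains linearly decodable, and the imitation always costs extra units.

Let $n_N$ be the number of units of a network $N$. Let $M^N$ be the $\mathbb Q$-linear span of the real constants and the pre- and postactivations of those units.

**Theorem 2 (Depth-free zippering).** *Let $A$ be a softplus network such that, for each $\ell\le L+1$, the entries of $W_\ell$ together with $1$ are linearly independent over $\mathbb Q$. Let $B$ be any softplus network from which $A$ is decodable. Then:*

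*(a) $M^A\subseteq M^B$. In particular, each layer of $A$ is an affine function of the input and hidden activity of $B$.*

*(b) $n_B\ge n_A$.*

*(c) If $n_B=n_A$, the units of $A$ and $B$ match bijectively.*

The hypothesis again holds almost everywhere. The proof is in §A.4.

Theorems 1 and 2 give strong alignment unless $B$ exceeds $A$ in *both* depth and size. This is sharp for every such $A$. A special case of a nested identity of Yamins and Nayebi is

$$\sigma(z)=\sigma\big(\sigma(z+\log2)\big)-\log2 .$$

Apply it to one unit of layer $L$. The new network has one more layer and one more unit, and none of its preactivations is $\pm z$.

**Key implication for NeuroAI:** ***a typical softplus network is the smallest realization of its function, and its activity can be linearly decoded from every other realization.***

## 4 Contravariance for GELU Networks and Transformers

> **Intuition.** Softmax and LayerNorm are elementary functions, and the Gaussian integral inside GELU is not. The rest of a transformer therefore cannot imitate a GELU unit or cancel its contribution.

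A *circuit* on a connected open set of inputs is a finite acyclic computation built from input coordinates and real constants. Its gates are sums, products, reciprocals of nowhere-zero functions, exponentials, logarithms of positive functions, and GELU. Its *units* are the GELU gates $h_j=\gamma(z_j)$. This includes residual and convolutional networks, unrolled recurrent networks, and transformers with softmax attention and LayerNorm.

**Definition 3 (Used units).** Let $\delta_j(x)=\partial f/\partial h_j$ be the gradient that backpropagation assigns to unit $j$. For a nonconstant function $g$, set

$$\delta_g=\sum_{j:\ z_j=\pm g}\delta_j .$$

Unit $j$ is *used* if $z_j$ is nonconstant and $\delta_{z_j}$ is not identically zero.

A nonconstant unit with no duplicate up to sign is thus used as soon as its gradient is nonzero at one input.

**Theorem 3 (GELU zippering).**

*(a) Circuits computing the same function have the same $\delta_g$ for every nonconstant $g$. Hence, if $f^A=G\circ f^B$ on an open set, where $G$ is any circuit without GELU gates, every used unit of $A$ is matched in $B$.*

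*(b) Conversely, on some ball, $f^A$ is computed by a circuit with one unit for each sign class of used units of $A$, and no other units.*

*(c) If $A$ in (a) is a minimal GELU network, all its units are matched by distinct units of $B$. Moreover, Theorem 1(a,b) holds for GELU networks with no irrationality hypothesis.*

The proof is in §A.5. Part (b) shows that usedness is exactly the condition for a unit to be unavoidable. For transformers, (a) matches the MLP units without assumptions on attention, normalization, depth or width. It makes no claim about attention heads.

**Key implication for NeuroAI:** ***the privileged axes of a GELU model are determined by its function, whatever the architecture.***

## 5 Soft Zippering

> **Intuition.** Analytic dependence on parameters turns exact matching into an error bound. For equal architectures the bound is linear, because the parameter Jacobian turns out to be injective.

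Norms are in $L^2(\mu)$, where $\mu$ is a probability measure whose support is compact with nonempty interior. Put $e=\|f^A-G\circ f^B\|$ and

$$\Delta^2=\min\sum_{\ell,j}\big\|z^B_{\ell,\pi_\ell(j)}\pm z^A_{\ell,j}\big\|^2,$$

minimizing over layerwise injections $\pi_\ell$ and signs. Following Yamins and Nayebi, $\operatorname{AxisAlign}^\theta_\ell$ is the largest fraction of layer-$\ell$ units of $A$ that can be paired injectively with those of $B$ so that $\|z^B-z^A\|\le(1-\theta)(\|z^B\|+\|z^A\|)$.

**Theorem 4 (Soft zippering).** *Fix $A$ as in Theorem 1, or a minimal GELU network. Let $B$ range over a fixed architecture with the same activation and depth and no smaller widths. Let the parameters of $B$ and of the affine map $G$ be bounded by a fixed constant.*

*(a) There are $C,\alpha>0$ such that $\Delta\le Ce^\alpha$.*

*(b) In the softplus setting of Theorem 1(b), one can take $\alpha=1$, and there is $C'$ such that for all $\ell$ and $\theta\in(0,1)$,*

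$$\operatorname{AxisAlign}^\theta_\ell(A,B)\ \ge\ 1-\frac{C'e^2}{(1-\theta)^2d_\ell}.$$

The proof is in §A.6. Wider networks can force $\alpha\le\frac12$. Replacing a last-layer activation by $\frac12\varphi(z+t)+\frac12\varphi(z-t)$ gives $e=O(t^2)$, while $\Delta$ has order $|t|$.

**Key implication for NeuroAI:** ***a bounded student that converges to a typical teacher of the same depth acquires all of the teacher's axes.***

## 6 Discussion

**Other activations.** We do not improve the ReLU case. Almost-everywhere identifiability is false there, since Grillo and Montúfar (2026) construct open sets of minimal, non-identifiable parameters. Theorem 3 concerns exact GELU and does not cover its tanh approximation.

**What the task must supply.** Like the original zippering theorem, our results start from terminal alignment. Equal task loss need not imply it. We also need continuously varying inputs, such as pixels or embeddings.

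**Future work.** Our proofs do not compute $\mathcal Z$, $C$ or $\alpha$. A bound on the denominators in $\mathcal Z$ would make Theorem 1 checkable for softplus weights stored in floating point, which are rational. Theorem 3 already applies to such weights.

## References

- Albertini, F., Sontag, E. and Maillot, V. (1993). Uniqueness of weights for neural networks. In *Artificial Neural Networks for Speech and Vision*.
- Ax, J. (1971). On Schanuel's conjectures. *Ann. of Math.* 93.
- Bierstone, E. and Milman, P. (1988). Semianalytic and subanalytic sets. *Publ. Math. IHÉS* 67.
- Blázquez-Sanz, D., Casale, G., Freitag, J. and Nagloo, J. (2021). A differential approach to Ax–Schanuel, I. arXiv:2102.03384.
- Cao, R. and Yamins, D. (2024). Explanatory models in neuroscience, Part 2. *Cognitive Systems Research* 85.
- Chang, X. and Hendi, Y. (2026). Linear independence of polynomial compositions with bounded input degree. arXiv:2610.20825.
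- Dahlgren, I., Marchetti, G. L. and Kohn, K. (2026). Polynomial residual networks are generically identifiable. arXiv:2610.33738.
- van den Dries, L. and Miller, C. (1994). On the real exponential field with restricted analytic functions. *Israel J. Math.* 85.
- Eisenbud, D. (1995). *Commutative Algebra with a View Toward Algebraic Geometry*. Springer.
- Fefferman, C. (1994). Reconstructing a neural net from its output. *Rev. Mat. Iberoamericana* 10.
- Grillo, M. and Montúfar, G. (2026). Most ReLU networks admit identifiable parameters. arXiv:2605.03601.
- Grohs, P. and Trödler, M. (2026). Full rank and stable sampling of tanh networks. arXiv:2611.25867.
- Kirby, J. (2010). Exponential algebraicity in exponential fields. *Bull. London Math. Soc.* 42.
- Kohn, K., Marchetti, G. L., Massarenti, A. and Mella, M. (2026). Linear independence of polynomial compositions and identifiability of deep neural networks. arXiv:2608.27113.
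- Konda, P. V. (2026). Identifiability of LLaMA-style decoders. arXiv:2612.02679.
- Marcotte, S. and Bruna, J. (2026). Universal interpolation for deep residual self-attention networks. arXiv:2610.01981.
- Rosenlicht, M. (1976). On Liouville's theory of elementary functions. *Pacific J. Math.* 65.
- Singer, M., Saunders, B. and Caviness, B. (1985). An extension of Liouville's theorem on integration in finite terms. *SIAM J. Comput.* 14.
- Vlačić, V. and Bölcskei, H. (2021). Affine symmetries and neural network identifiability. *Adv. Math.* 376.
- Wilkie, A. (1996). Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. *J. Amer. Math. Soc.* 9.
- Yamins, D. and Nayebi, A. (2026). Contravariance theory: strong alignment for minimal solutions to hard tasks. arXiv:2607.08561.
- Zhang, L. (2024). Linear independence of generalized neurons and related functions. arXiv:2410.03693.

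## A Appendix

We set up the algebra (§A.1), then prove the softplus theorems (§§A.2–A.4), the GELU theorem (§A.5) and the soft bounds (§A.6).

### A.1 Common setup

Let $\mathcal O$ be the ring of real-analytic functions on a connected open set $U\subseteq\mathbb R^{d_0}$, and let $K$ be its fraction field. Identities on an open subset extend to $U$. For networks we take $U=\mathbb R^{d_0}$. An element of $K$ killed by every $\partial_k=\partial/\partial x_k$ is constant. In particular, every element algebraic over $\mathbb R$ is constant. Functions are *sign-distinct* if no two are equal or opposite.

Let $\mathcal D$ be the space of Kähler differentials of $K$ over $\mathbb R$. It is the $K$-vector space generated by symbols $\mathrm da$, subject only to $\mathbb R$-linearity and the product rule. The chain rule for transcendental functions is **not** imposed. Each $K$-linear functional $\Lambda$ on $\mathcal D$ gives an $\mathbb R$-linear derivation $\Lambda\circ\mathrm d$ of $K$.

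Contraction, the exterior derivative and the Lie derivative are the additive maps

$$\iota_k(a\,\mathrm db)=a\,\partial_kb,\qquad \mathrm d(a\,\mathrm db)=\mathrm da\wedge\mathrm db,\qquad \mathcal L_k(a\,\mathrm db)=\partial_ka\,\mathrm db+a\,\mathrm d\partial_kb .$$

We use four published facts.

- **(F1)** Elements $a_i\in K$ are algebraically independent over a subfield $F\supseteq\mathbb R$ exactly when the $\mathrm da_i$ are linearly independent modulo the $K$-span of $\mathrm dF$ (Eisenbud, 1995, Ch. 16).
- **(F2)** If $\beta_a\in\mathbb R$ are linearly independent over $\mathbb Q$, $u_a\in K^*$, $v\in K$, and $\sum_a\beta_a\,\mathrm du_a/u_a=\mathrm dv$, then each $u_a$ is algebraic over $\mathbb R$ (Rosenlicht, 1976, Prop. 4).
- **(F3)** Every set first-order definable in $(\mathbb R,+,\cdot,<,\exp)$ is a finite union of connected real-analytic submanifolds (Wilkie, 1996; van den Dries and Miller, 1994).
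- **(F4)** If $P,H$ are real-analytic on $\mathbb R^n$ and $H$ vanishes wherever $P$ does, then on any compact box $|H|^\nu\le C|P|$ for some $C,\nu>0$ (Łojasiewicz's inequality; Bierstone and Milman, 1988, §6).

For $y\in\mathcal O$ define

$$\omega(y)=e^{-y}\,\mathrm d(e^y),\qquad \langle y\rangle=\omega(y)-\mathrm dy .$$

Both maps are additive, hence $\mathbb Q$-linear, and vanish on constants. Since $\mathcal L_k(\mathrm du/u)=\mathrm d(\partial_ku/u)$, we have $\mathcal L_k\langle y\rangle=0$. Also $\iota_k\langle y\rangle=0$ and $\mathrm d\langle y\rangle=0$.

The next lemma is the core of Ax's (1971) argument. See Kirby (2010) for the use of such forms to construct derivations.

**Lemma 1 (Ax).** *If $y_1,\dots,y_n\in\mathcal O$ are $\mathbb Q$-linearly independent modulo $\mathbb R$, then the $\mathrm dx_k$ and the $\langle y_i\rangle$ are together $K$-linearly independent.*

*Proof.* Applying $\iota_k$ shows that no relation involves $\mathrm dx_k$. Take a shortest relation $\sum c_i\langle y_i\rangle=0$, with one coefficient equal to $1$. Applying $\mathcal L_k$ gives a shorter relation, which must be trivial. So all $c_i$ are real.

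Write $c_i=\sum_an_{ia}\beta_a$ with integers $n_{ia}$ and $\mathbb Q$-independent reals $\beta_a$. Put $Y_a=\sum_in_{ia}y_i$. Then $\sum_a\beta_a\,\omega(Y_a)=\mathrm d(\sum c_iy_i)$. By (F2) each $Y_a$ is constant. Hence all $n_{ia}$ vanish, a contradiction. ∎

### A.2 Softplus: one-step identifiability

Write $s=\sigma'$, so $s(t)=e^t/(1+e^t)$. Applying $\mathrm d$ to $e^{\sigma(z)}=1+e^z$ gives

$$\omega(\sigma(z))=s(z)\,\omega(z).\tag{1}$$

Let $R_0$ be the affine functions and $Q_0=\mathbb R$. For $\ell\ge1$ set

$$R_\ell=R_{\ell-1}+\operatorname{span}_{\mathbb R}\sigma(R_{\ell-1}),\qquad Q_\ell=R_{\ell-1}+\operatorname{span}_{\mathbb Q}\sigma(R_{\ell-1}).$$

In every softplus network, the coordinates of $h_\ell$ and $z_{\ell+1}$ lie in $R_\ell$.

Let $F_\ell$ be the field generated by $R_\ell$ and all $e^y$ with $y\in Q_\ell$. These fields increase with $\ell$. By induction they are closed under each $\partial_k$, because $\partial_k\sigma(z)=s(z)\partial_kz$ and $s(z)\in F_\ell$ for $z\in Q_\ell$.

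**Lemma 2 (Independent exponentials).** *If $y_1,\dots,y_r\in R_\ell$ are $\mathbb Q$-linearly independent modulo $Q_\ell$, then the $e^{y_a}$ are algebraically independent over $F_\ell$.*

*Proof.* Let $\mathcal W_\ell$ be the $K$-span of the $\mathrm dx_k$ and the $\langle y\rangle$ with $y\in Q_\ell$. By (1),

$$\mathrm d\sigma(z)=s(z)(\mathrm dz+\langle z\rangle)-\langle\sigma(z)\rangle .$$

Induction gives $\mathrm dR_\ell\subseteq\mathcal W_\ell$, and hence $\mathrm dF_\ell\subseteq\mathcal W_\ell$. Modulo $\mathcal W_\ell$ we have $\omega(y_a)\equiv\langle y_a\rangle$. These classes are independent by Lemma 1. Apply (F1). ∎

Lemma 2 reduces a deep layer to the classical pole argument for shallow networks (Albertini et al., 1993).

**Lemma 3 (Pole separation).** *If $z_1,\dots,z_n\in R_\ell\setminus Q_\ell$ are sign-distinct, then $1$, the $s(z_j)$ and the $s'(z_j)$ are linearly independent over $F_\ell$.*

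*Proof.* The $z_j$ generate a free abelian subgroup of the $\mathbb Q$-vector space $R_\ell/Q_\ell$. Lift a basis of it to $y_1,\dots,y_r\in R_\ell$, and put $T_a=e^{y_a}$. Then $e^{z_j}=c_jT^{m_j}$ with $c_j\in F_\ell$ and $m_j\in\mathbb Z^r\setminus\{0\}$. Choose $\nu\in\mathbb R^r$ so that every $\tau_j=\nu\cdot m_j$ is nonzero.

Suppose $a_0+\sum_j\big(a_js(z_j)+b_js'(z_j)\big)=0$ is a nontrivial relation over $F_\ell$. By Lemma 2 it is a formal identity of rational functions in $T$. Choose a point $x$ where the nonzero coefficients are defined and nonzero and the numbers $z_j(x)$ are sign-distinct. Evaluate the coefficients at $x$ and substitute $T_a=e^{y_a(x)+\nu_at}$. This gives an identity of meromorphic functions of $t\in\mathbb C$:

$$a_0(x)+\sum_j\Big(a_j(x)\,s(z_j(x)+\tau_jt)+b_j(x)\,s'(z_j(x)+\tau_jt)\Big)=0 .$$

The poles of $s$ are the odd multiples of $\pi\mathrm i$. They are simple for $s$ and double for $s'$. Among indices with $(a_j,b_j)\ne0$, choose $j$ with $|\tau_j|$ largest. Its term has a pole at $t_0=(\pi\mathrm i-z_j(x))/\tau_j$.

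Another nonzero term, with index $k$, can have a pole at $t_0$ only if $\tau_k/\tau_j$ is an odd integer and $z_k(x)=(\tau_k/\tau_j)z_j(x)$. Maximality forces $\tau_k/\tau_j=\pm1$, which contradicts sign-distinctness. So the pole cannot cancel. ∎

**Lemma 4 (Cross-matching).** *Suppose $\sum_jv_j\sigma(g_j)\in R_\ell$, with $v_j\in\mathbb R$ and $g_j\in R_\ell$. Then $V_g:=\sum_{j:\,g_j=\pm g}v_j$ vanishes for every $g\in R_\ell\setminus Q_\ell$.*

*Proof.* Merge each sign class using $\sigma(-g)=\sigma(g)-g$, and apply $\partial_k$. Terms with arguments in $Q_\ell$ contribute elements of $F_\ell$. Thus $\sum_gV_g(\partial_kg)s(g)\in F_\ell$, summed over representatives of the remaining classes. Lemma 3 gives $V_g\,\partial_kg=0$ for all $k$. Since $g$ is nonconstant, $V_g=0$. ∎

**Lemma 5 (Depth faithfulness).** *Let $A$ be as in Theorem 1. For $1\le\ell\le L$:*

*(i) the $z_{\ell,j}$ are sign-distinct elements of $R_{\ell-1}\setminus Q_{\ell-1}$;*

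*(ii) for a real row vector $w$, $wh_\ell\in Q_\ell$ implies that $w$ is rational, and $wh_\ell\in R_{\ell-1}$ implies $w=0$;*

*(iii) $1$ and the coordinates of $h_0,\dots,h_\ell$ are linearly independent over $\mathbb R$.*

*Proof.* For $\ell=1$, (i) follows from minimality. Assume (i) at layer $\ell$. Suppose $wh_\ell-\sum_iq_i\sigma(y_i)\in R_{\ell-1}$ with $q_i\in\mathbb Q$ and $y_i\in R_{\ell-1}$. Lemma 4 gives $w_j=\sum_{i:\,y_i=\pm z_{\ell,j}}q_i$. This proves (ii), and (iii) follows inductively.

Let $\ell<L$. By (iii) and minimality, the $z_{\ell+1,j}$ are sign-distinct. Each is congruent to $W_{\ell+1}[j,:]h_\ell$ modulo $R_{\ell-1}$. That row is not rational, so (ii) gives $z_{\ell+1,j}\notin Q_\ell$. ∎

### A.3 Exact zippering

*Proof of Theorem 1.* Absorb $G$ into the output layer of $B$, so that $f^A=f^B$. If $B$ has depth less than $L$, pad it with empty layers, using skip connections to the output.

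**(a)** We show by downward induction that $z^A_{\ell+1}$ is an affine function of $h^B_0,\dots,h^B_\ell$. This holds for $\ell=L$.

Assume it at $\ell$ and fix a unit $j$ of layer $\ell$ of $A$. Choose $k$ with $W^A_{\ell+1}[k,j]\ne0$. The two expansions of $z^A_{\ell+1,k}$ give, for some reals $v_i$,

$$\sum_{j'}W^A_{\ell+1}[k,j']\,\sigma(z^A_{\ell,j'})-\sum_iv_i\,\sigma(z^B_{\ell,i})\in R_{\ell-1}.$$

By Lemmas 4 and 5(i), $W^A_{\ell+1}[k,j]$ is the sum of the $v_i$ with $z^B_{\ell,i}=\pm z^A_{\ell,j}$. So such an $i$ exists, and distinct $j$ receive distinct $i$. It follows that $z^A_\ell$ is affine in $h^B_0,\dots,h^B_{\ell-1}$, which continues the induction. No layer of $B$ is empty, so its depth is $L$.

**(b)** Permute units so that $z^B_{\ell,j}=\pm z^A_{\ell,j}$ throughout. Suppose $z^B_{\ell+1}=z^A_{\ell+1}$, as holds for $\ell=L$. Let $J$ be the set of negative signs in layer $\ell$. Using $\varphi(-t)=\varphi(t)-t$,

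$$W^B_{\ell+1}h^A_\ell-\sum_{j\in J}W^B_{\ell+1}[:,j]\,z^A_{\ell,j}+b^B_{\ell+1}=W^A_{\ell+1}h^A_\ell+b^A_{\ell+1}.$$

Compare coefficients using Lemma 5(iii). Those of $h^A_\ell$ give $W^B_{\ell+1}=W^A_{\ell+1}$. Those of $h^A_{\ell-1}$ give $J=\varnothing$, by sign-noncancellation. The biases then agree. Descending to $z_1^B=z_1^A$ completes the proof.

**(c)** Let $X$ be the set of minimal $A$ for which some $B$ and $G$ violate (a) or (b). With both architectures fixed, $X$ is first-order definable using $\exp$. By (F3) it is a finite union of connected analytic manifolds.

By (a) and (b), each manifold is covered by countably many closed sets, on each of which a given row of $W_2,\dots,W_L$ equals a given rational vector. By Baire's theorem, one of these sets has interior in the manifold. By analyticity, that row is then constant on the whole manifold. Let $\mathcal Z$ consist of these finitely many constants. ∎

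### A.4 Arbitrary depth

*Proof of Theorem 2.* The hypothesis implies that of Theorem 1, so Lemma 5 applies to $A$. Unmarked symbols refer to $A$.

**(a)** Let $\lambda:\mathcal O\to\mathbb Q$ be $\mathbb Q$-linear and zero on $M^B$. It suffices to show that $\lambda$ vanishes on $M^A$.

By Lemma 1 there is a $K$-linear functional $\Lambda$ on $\mathcal D$ with $\Lambda(\mathrm dx_k)=0$ and $\Lambda\langle y\rangle=\lambda(y)$ for all $y$. Put $D=\Lambda\circ\mathrm d$. For $h=\sigma(z)$, equation (1) becomes

$$Dh+\lambda(h)=s(z)\big(Dz+\lambda(z)\big).\tag{2}$$

Forward induction shows that $D$ kills all activations of $B$. Hence $Df^A=0$. In $A$, forward induction shows that the coordinates of $Dh_\ell$ and $Dz_{\ell+1}$ lie in $F_\ell$.

Suppose $Dz_{\ell+1}$ is a constant rational vector, as holds for $\ell=L$. By (2), every coordinate of

$$\sum_jW_{\ell+1}[:,j]\big(Dz_{\ell,j}+\lambda(z_{\ell,j})\big)\,s(z_{\ell,j})$$

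lies in $F_{\ell-1}$. Lemma 3 gives $Dz_\ell=-\lambda(z_\ell)$, and (2) gives $Dh_\ell=-\lambda(h_\ell)$. These are constant rational vectors, so both identities hold for all $1\le\ell\le L$.

Now ascend. If $D$ kills $h_0,\dots,h_{\ell-1}$, then $Dz_\ell=0$, and $W_{\ell+1}Dh_\ell=Dz_{\ell+1}$ is rational. The hypothesis on $W_{\ell+1}$ forces $Dh_\ell=0$. Hence $\lambda(z_\ell)=\lambda(h_\ell)=0$ in every hidden layer.

**(b)** Let $q\ne0$ be a rational row vector. Then $qW_\ell$ is not rational, so $qz_\ell\notin Q_{\ell-1}$. This is immediate for $\ell=1$ and follows from Lemma 5(ii) otherwise. By Lemma 2, the $e^{z_{\ell,j}}$ are algebraically independent over $F_{\ell-1}$, a field containing the corresponding exponentials of all lower layers.

Index all units by a single letter $j$. The $t_j=e^{z_j}$ are then algebraically independent over $\mathbb R$, so the $\omega(z_j)$ are $K$-independent. If $y=c+\sum_j(a_jz_j+b_jh_j)$ with $a_j,b_j\in\mathbb Q$, then

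$$\omega(y)=\sum_j\big(a_j+b_js(z_j)\big)\,\omega(z_j).\tag{3}$$

This vanishes only if all $a_j,b_j$ do. Therefore

$$2n_A=\dim_{\mathbb Q}(M^A/\mathbb R)\le\dim_{\mathbb Q}(M^B/\mathbb R)\le2n_B .$$

**(c)** If $n_B=n_A$, then $M^B=M^A$, and the pre- and postactivations of $B$ are $\mathbb Q$-independent modulo $\mathbb R$. In particular, its preactivations are nonconstant and sign-distinct.

Let $y$ be one of them. Expand $y$ and $\sigma(y)$ as above, with coefficients $(a_j,b_j)$ and $(a_j',b_j')$. By (1) and (3),

$$a'_j+b'_js(z_j)=s(y)\big(a_j+b_js(z_j)\big)\qquad\text{for all }j .$$

Whenever $(a_j,b_j)\ne0$, the nonconstant function $s(y)$ lies in $\mathbb R(t_j)$. By algebraic independence this happens for exactly one $j$. All other coefficients, primed or not, vanish.

For that $j$, the display gives $e^y=m(t_j)$ for a real Möbius transformation $m$. On an interval of positive $t$, both $m(t)$ and $1+m(t)$ have the form $Ct^a(1+t)^b$. Taking logarithmic derivatives shows that their zeros and poles lie in $\{0,-1,\infty\}$. So $m$ permutes these three points, and hence the three arcs between them on the real projective line.

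Since $m$ is positive somewhere on $(0,\infty)$, it preserves that arc and fixes $-1$. Thus $m(t)=t$ or $1/t$, and $y=\pm z_j$. The assignment $y\mapsto j$ is injective, hence bijective. ∎

### A.5 GELU circuits

Write $\phi=\Phi'$ and $\eta(z)=\mathrm d\Phi(z)-\phi(z)\,\mathrm dz$. Let $\mathcal E$ be the $K$-span of the $\mathrm dx_k$ and all $\langle y\rangle$ with $y\in\mathcal O$. It has a basis of forms killed by $\mathrm d$ and by every $\mathcal L_k$.

The next lemma is of Ax–Schanuel type. For related results see Singer et al. (1985) and Blázquez-Sanz et al. (2021). Its last step is Liouville's argument that $\Phi$ is not elementary.

**Lemma 6 (Independent Gaussian integrals).** *If $z_1,\dots,z_n\in\mathcal O$ are nonconstant and sign-distinct, the $\eta(z_j)$ are $K$-linearly independent modulo $\mathcal E$.*

*Proof.* Put $\Phi_j=\Phi(z_j)$, $\phi_j=\phi(z_j)$, and

$$\epsilon_j=\langle-z_j^2/2\rangle=\frac{\mathrm d\phi_j}{\phi_j}+z_j\,\mathrm dz_j,\qquad \xi_j=\eta(z_j)-\Phi_j\epsilon_j .$$

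Direct computation gives $\mathcal L_k\eta(z_j)=(\partial_k\Phi_j)\epsilon_j$ and $\mathrm d\eta(z_j)=\phi_j\,\mathrm dz_j\wedge\epsilon_j$. Therefore

$$\mathcal L_k\xi_j=0,\qquad \mathrm d\xi_j=-\xi_j\wedge\epsilon_j .$$

Suppose the lemma fails, and pass to a minimal dependent subfamily. Then $\xi=\sum c_j\xi_j\in\mathcal E$ with $c_1=1$ and all $c_j\ne0$. This relation is unique up to a scalar.

*Step 1: the coefficients are constant.* Applying $\mathcal L_k$ gives a shorter relation, so the $c_j$ are real and $\mathcal L_k\xi=0$. The coordinates of $\xi$ in the above basis of $\mathcal E$ are then real too. Hence $\mathrm d\xi=0$, that is,

$$\sum_jc_j\,\xi_j\wedge\epsilon_j=0.\tag{4}$$

*Step 2: the Gaussians are proportional.* Contracting (4) with any $K$-linear functional $\Lambda$ gives $\sum_jc_j\Lambda(\epsilon_j)\xi_j\in\mathcal E$. By uniqueness, $\Lambda(\epsilon_j)$ does not depend on $j$. So all the $\epsilon_j$ equal one form $\epsilon$.

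Write $z=z_1$. By Lemma 1, $\epsilon\ne0$ and $z_j^2=z^2+a_j$ for real constants $a_j$. Sign-distinctness gives $a_j\ne0$ for $j>1$. Now (4) reads $\xi\wedge\epsilon=0$, so $\xi=\kappa\epsilon$. Applying $\mathcal L_k$ shows that $\kappa$ is real.

*Step 3: an impossible differential equation.* Put $r=(\kappa+\sum_jc_j\Phi_j)/\phi_1$. We have $\phi_j=e^{-a_j/2}\phi_1$ and $z_j\,\mathrm dz_j=z\,\mathrm dz$. The equation $\xi=\kappa\epsilon$ therefore becomes

$$\mathrm dr=\Big(zr+1+\sum_{j>1}c_je^{-a_j/2}\frac z{z_j}\Big)\mathrm dz .$$

By (F1), $K'=\mathbb R(z_1,\dots,z_n,r)$ is a finite extension of $\mathbb R(z)$. The derivation $d/dz$ extends uniquely to $K'$, sends $r$ to the bracket above, and commutes with the trace to $\mathbb R(z)$.

For $j>1$, the element $1/z_j$ has trace zero, because $z^2+a_j$ is not a square in $\mathbb R(z)$. So the normalized trace $\rho\in\mathbb R(z)$ of $r$ satisfies $\rho'-z\rho=1$. This is impossible. A complex pole of $\rho$ would give a pole of $\rho'-z\rho$, and a nonzero polynomial $\rho$ would give it positive degree. ∎

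*Proof of Theorem 3.*

**(a)** Modulo $\mathcal E$, we have $\mathrm dx_k\equiv0$, and $\mathrm d$ obeys the ordinary chain rule at every gate other than GELU. For the exponential and logarithm this follows from

$$\mathrm de^y=e^y(\mathrm dy+\langle y\rangle),\qquad \mathrm d\log u=\mathrm du/u-\langle\log u\rangle .$$

At a GELU gate, $\mathrm d\gamma(z)=\gamma'(z)\,\mathrm dz+z\,\eta(z)$. The extra term is even in $z$ and vanishes for constant $z$. The chain rule carries it to the output with the factor $\delta_j$. Hence

$$\mathrm df\equiv\sum_j\delta_j\,z_j\,\eta(z_j)=\sum_g\delta_g\,g\,\eta(g)\pmod{\mathcal E},$$

with one $g$ from each nonconstant sign class. The left side depends only on the function $f$. Lemma 6, applied to the classes of both circuits together, shows that their coefficients $\delta_g$ agree. A nonzero $\delta_g$ cannot be an empty sum, so every used unit is matched.

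**(b)** Among all circuits computing $f=f^A$ on some ball in $U$, choose one with the fewest units. Its preactivations are nonconstant. They are also sign-distinct, since the later of two matching units can be computed from the earlier one. By (a), it suffices to show that no $\delta_j$ vanishes identically.

Suppose $\delta_j=0$. Shrink the ball and add a small real parameter $t$ to the output of unit $j$. By Lemma 6, choose $\Lambda$ vanishing on $\mathcal E$ and on each $\eta(z_i)$ with $i\neq j$, and with $\Lambda(z_j\eta(z_j))=1$. Put $D=\Lambda\circ\mathrm d$.

Let $\mathcal R$ be the $\mathbb R$-algebra of functions of $(x,t)$ generated by the gate values, the reciprocals of the arguments of logarithm gates, and $\Phi(z_i),\phi(z_i)$ for $i\ne j$. Induction along the circuit, using the formulas in (a), shows that $\mathcal R$ is closed under $\partial_t$ and that

$$(\partial_ty)|_{t=0}=D(y|_{t=0})\qquad\text{for all }y\in\mathcal R .$$

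Thus $\partial_t^mf|_{t=0}=D^{m-1}\delta_j=0$ for all $m\ge1$. By analyticity, the output does not depend on $t$. Near any point $x_0$, take $t=h_j(x_0)-h_j(x)$. This replaces unit $j$ by a constant without changing $f$, contradicting the choice of circuit.

**(c)** Suppose the preactivations in layers $1,\dots,\ell$ of $A$ are nonconstant and jointly sign-distinct, as holds for $\ell=1$. Let $y$ be $wh_\ell$ plus an affine function of $h_0,\dots,h_{\ell-1}$. The circuit for $y$ has

$$\delta_{z_{\ell,j}}=w_j.\tag{5}$$

By (a), $y=0$ forces $w=0$. Inductively, $1$ and the coordinates of $h_0,\dots,h_\ell$ are linearly independent. If $\ell<L$, minimality then makes the preactivations through layer $\ell+1$ nonconstant and jointly sign-distinct. So both properties hold in all layers.

By minimality, any unit of $A$ lies on a path of nonzero $W$-weights from layer $1$ to an output. Follow this path backward. Suppose the current preactivation or output is computed, up to sign, at a gate of $G\circ B$. Apply (a) and (5) to the subcircuit ending at that gate. It must contain a match for the preceding unit on the path.

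We obtain matches for all $L$ units on the path, each an ancestor of the match one layer above. Sign-distinct units have distinct matches. If $B$ is a network of depth at most $L$, the match of the layer-$\ell$ unit must lie in layer $\ell$, which is Theorem 1(a). The proof of Theorem 1(b) used only this matching, linear independence, and $\varphi(t)-\varphi(-t)=t$, so it applies unchanged. ∎

### A.6 Jacobian regularity and soft zippering

**Lemma 7 (Jacobian regularity).** *Let $A$ be a plain network as in Theorem 1. If a first-order variation of its weights and biases has $\dot f=0$, then the variation is zero.*

*Proof.* Forward induction shows that the coordinates of $\dot z_\ell$ lie in $F_{\ell-1}$. Suppose $\dot z_{\ell+1}=0$. Write $z_j=z_{\ell,j}$ and $v_j=W_{\ell+1}[:,j]$. Applying $\partial_k$ gives

$$\sum_j\Big(v_j\dot z_j\,\partial_kz_j\;s'(z_j)+(\dot v_j\,\partial_kz_j+v_j\,\partial_k\dot z_j)\,s(z_j)\Big)=0 .$$

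By Lemma 3 all coefficients vanish. Since $v_j\ne0$ and $z_j$ is nonconstant, we get $\dot z_j=0$, then $\dot v_j=0$, and then $\dot b_{\ell+1}=0$. Descending to $\dot z_1=0$ finishes the proof. ∎

*Proof of Theorem 4.*

**(a)** Let $H$ be the product of the $N$ sums over which $\Delta^2$ is a minimum. Since $\mu$ has compact support, $H$ and $e^2$ are real-analytic in the parameters of $B$ and $G$.

If $e=0$, then $f^A=G\circ f^B$ on the interior of the support. Theorem 1(a) or 3(c) then gives $H=0$. By (F4), $\Delta^{2N\nu}\le H^\nu\le Ce^2$, which is the claim with $\alpha=1/(N\nu)$.

**(b)** After absorbing $G$, the parameters $\vartheta$ of $B$ range over a compact subset of the parameter space of $A$. By Theorem 1(b), $e$ vanishes only on the finite set $\Pi$ of unit permutations of $A$.

By Lemma 7, the $C^1$ map $\vartheta\mapsto f_\vartheta\in L^2(\mu)$ has injective derivative at each point of $\Pi$. So $e\ge c\operatorname{dist}(\vartheta,\Pi)$ near $\Pi$. By compactness, this holds on the whole set with a smaller $c>0$.

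Preactivations are Lipschitz in $\vartheta$ on bounded sets. Hence some permutations $\pi_\ell$ satisfy

$$\sum_{\ell,j}\|z^B_{\ell,\pi_\ell(j)}-z^A_{\ell,j}\|^2\le C^2e^2 .$$

Let $c_0=\min_{\ell,j}\|z^A_{\ell,j}\|>0$. Each pair failing the threshold $\theta$ contributes more than $(1-\theta)^2c_0^2$ to this sum. Counting such pairs gives the bound with $C'=C^2/c_0^2$. ∎
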